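\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\LTSP}{\textbf{LTSP}\xspace}
\newcommand{\LTSPR}{\textbf{LTSP-R}\xspace}
\newcommand{\files}{\mathcal{F}}
\newcommand{\reqs}{\mathcal{R}}

\title{A Short Proof of NP-Completeness for the\\ Linear Tape Scheduling Problem with Release Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Linear Tape Scheduling Problem with Release Times (\LTSPR), a single head services read requests on a single-track tape so as to minimize the sum of the response times. Cardonha and Villa Real showed that \LTSPR is NP-complete, using a reduction that may place exponentially many requests on a file. We give a shorter proof, by a direct reduction from Subset Sum. One inequality leaves a single candidate schedule for each subset, and the cost of that schedule is a constant plus twice the distance between the sum of the subset and the target. The proof also yields more: \LTSPR is NP-complete even if no file is requested twice and only one request has a nonzero release time. As in the original result, sizes and times are written in binary, so the hardness is in the ordinary (weak) sense.
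\end{abstract}

\section{Introduction}

A magnetic tape holds its files one after another, and a file can be retrieved only by passing it under the head in a fixed direction. The time a user waits for a file therefore depends on the order in which the drive attends to its requests. The Linear Tape Scheduling Problem (\LTSP) asks for a schedule of minimum total response time, assuming that the tape has one track, that it moves at constant speed, and that the head starts at its right end. In the extension \LTSPR, each request also has a release time, known in advance, before which it cannot be serviced.

\citet[Theorem~3]{CV18} proved that \LTSPR is NP-complete by a reduction from the Knapsack Problem. There, the value of an item becomes the number of requests for a file, and the schedule chooses which files to read on its way to the left end of the tape. Two large parameters make the reduction work, each through its own estimate. A large batch of late requests enforces the capacity, and a long file makes the number of requests serviced early outweigh the other terms of the objective. The number of requests is at least the total value of the items, so the reduction is polynomial only if identical requests are represented by a count written in binary.

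In this article, we give a simpler reduction. Each number of a Subset Sum instance is represented by two files, each requested once, and the only decision is which of the two is read first. The number of requests waiting behind a pair does not depend on these decisions, so their effects add up and the objective can be computed exactly. The argument needs neither weights nor a theory of optimal schedules. It creates only linearly many requests, and so it also applies when requests are listed one by one. Only one release time is nonzero, which is the least possible for such inputs unless $\mathrm{P}=\mathrm{NP}$, since \LTSP is then solvable in polynomial time \citep{HSS22}.

Section~\ref{sec:literature} reviews earlier work and identifies the ideas taken from it. Section~\ref{sec:description} defines the problem, Section~\ref{sec:theory} contains the proofs, and Section~\ref{sec:conclusion} concludes.

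\section{Related work}\label{sec:literature}

\LTSP was introduced by \citet{CV16}. Besides the hardness of \LTSPR, \citet{CV18} obtained 3-approximation algorithms for \LTSP, solved two special cases with files of equal size, and conjectured that \LTSP is NP-hard. \citet{HSS22} later solved \LTSP by dynamic programming, in time polynomial in the numbers of files and requests; they also point out the difference between listing requests and giving their multiplicities. Independently, \citet{CCV21} gave a quartic algorithm for the case of at most one request per file. We know of no earlier hardness proof for \LTSPR other than the Knapsack reduction described above.

The nearest routing problem is the Traveling Repairman Problem on a line (\textbf{Line-TRP}), whose requests are points rather than intervals. Without processing times, it is polynomially solvable in its basic form and NP-complete with deadlines \citep{ACPPP86}. \citet{T92} classified variants with time windows and processing times, and \citet{S04} proved weak NP-hardness with release times. Very short files behave much like points, so this last result suggests an indirect route to the hardness of \LTSPR, in which the work would be done by the cited reduction. We do not use any of these results. Our gadget relies on the length and the reading direction of files.

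Several ingredients of our proof are borrowed. Using a single late job to mark the target of a Subset Sum instance is classical in machine scheduling \citep{LRB77}. A late-released dummy file at the left end of the tape and unrequested files that keep the items apart both come from the reduction of \citet{CV18}. Measuring a response time against the distance from the right end of the tape is the basis of their approximation analysis and of the accounting of \citet{HSS22}. Charging each movement to the requests still waiting is standard for latency problems. Our contribution is the two-file gadget and the exact cost formula that it gives.

\section{Problem description}\label{sec:description}

The tape is an interval $[0,m]$ divided into a sequence $\files$ of consecutive \emph{files}. File $f$ occupies $[l(f),r(f)]$, and its \emph{size} $s(f)=r(f)-l(f)$ is a positive integer. (The $i$-th block in the notation of \citet{CV18} is the interval $[i-1,i]$.) The head is at position $m$ at time $0$. It may move in either direction at unit speed, or it may wait. A \emph{reading} of $f$ is an uninterrupted movement from $l(f)$ to $r(f)$.

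Each element of the set $\reqs$ of \emph{requests} has a file and a nonnegative integer \emph{release time}. A file may have any number of requests, including none. A request is \emph{serviced} at the start of the first reading of its file that begins at or after its release time, so one reading may service several requests. Its \emph{response time} is its service time minus its release time. A \emph{schedule} is a trajectory of the head that services all requests.

\begin{definition}[\LTSPR, decision version]
Given $\files$, $\reqs$, and an integer $K$, decide whether some schedule has total response time at most $K$. \LTSP is the special case in which all release times are zero.
\end{definition}

All numbers are written in binary. Requests may be listed individually, or those with the same file and release time may be given by their multiplicity; our results hold under both conventions.

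\section{Theoretical results}\label{sec:theory}

We begin with two elementary facts about schedules. We illustrate them on the known tractable scenarios and then prove the main theorem.

\subsection{Structural results}

A \emph{plan} is an ordered partition $(R_1,\dots,R_u)$ of $\reqs$ in which all requests of $R_i$ have the same file $f_i$. If no file is requested twice, a plan is just an ordering of the requested files. Let $t_i$ be the latest release time in $R_i$. To \emph{execute} the plan, for $i=1,\dots,u$ the head goes straight to $l(f_i)$, waits until time $t_i$ if necessary, and reads $f_i$. These readings start at times
\begin{equation}\label{eq:start}
\tau_1=\max\{t_1,\ m-l(f_1)\},\qquad
\tau_{i+1}=\max\{t_{i+1},\ \tau_i+s(f_i)+|r(f_i)-l(f_{i+1})|\}.
\end{equation}
The \emph{cost} of a request in $R_i$ is $\tau_i$ minus its release time, and the cost of the plan is the sum of these values.

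\begin{proposition}\label{prop:plans}
The minimum total response time of a schedule equals the minimum cost of a plan, and \LTSPR belongs to NP.
\end{proposition}

\begin{proof}
The execution of a plan services the requests of $R_i$ no later than $\tau_i$. Conversely, given a schedule, group the requests by the reading that services them, in chronological order. The start times of these readings satisfy~\eqref{eq:start} with $\geq$ in place of $=$, so by induction they are at least the times $\tau_i$ of the resulting plan. This plan is a certificate whose cost can be computed in polynomial time. It never separates requests with the same file and release time, so it has polynomial size under both input conventions.
\end{proof}

If the head is at position $h$ at time $\tau$, its \emph{lag} is $\tau-(m-h)$, the time it has lost in comparison with going straight to $h$. Now $\tau$ is the sum of the leftward distance, the rightward distance, and the waiting time, whereas $m-h$ is the leftward distance minus the rightward distance. Hence
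\begin{equation}\label{eq:lag}
\text{lag}\;=\;2\cdot(\text{distance moved to the right so far})+(\text{time spent waiting so far}).
\end{equation}
The cost of a request for $f$ released at time $0$ is the constant $m-l(f)$ plus the lag at the start of its reading.

\subsection{Tractable scenarios}

Identity~\eqref{eq:lag} already gives Theorems~1 and~2 of \citet{CV18}; see also \citet[Propositions~2 and~3]{CCV21}. This result is not needed for the hardness proof.

\begin{proposition}
Consider an instance of \LTSP in which every file has size $k$ and at most one request. It is optimal to take the requested files in order from right to left. If every file is requested, the order from left to right is optimal as well.
\end{proposition}

\begin{proof}
By~\eqref{eq:lag}, the $i$-th reading of any plan starts with lag at least $2k(i-1)$. In both stated plans, the head never waits and moves right only during the planned readings, so equality holds for every $i$.
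\end{proof}

\subsection{Extension with release times}

An instance of \textsc{Subset Sum} consists of positive integers $a_1,\dots,a_n$ and $B$, written in binary. The question is whether some $S\subseteq\{1,\dots,n\}$ satisfies $a(S)=B$, where $a(S)=\sum_{j\in S}a_j$. This problem is NP-complete (\citealp{K72}; \citealp[Problem~SP13]{GJ79}), and this is the only external result that the proof uses.

\begin{theorem}\label{thm:main}
\LTSPR is NP-complete, even if every file has at most one request and all requests but one are released at time $0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:plans}, it suffices to reduce \textsc{Subset Sum} to the existence of a plan of cost at most $K$.

\medskip\noindent\emph{Construction.} Define
\[
D=\sum_{j=1}^n(8j+2)\,a_j
\qquad\text{and}\qquad
C=\sum_{j=1}^n\bigl(8j+2(j-1)(8j+2)\bigr)\,a_j .
\]
From left to right, the tape holds a file $d$ of size $1$ and then, for $j=1,\dots,n$, four files $z_j,x_j,g_j,y_j$ of sizes
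\[
s(z_j)=C,\qquad s(x_j)=a_j,\qquad s(g_j)=2a_j,\qquad s(y_j)=4j\,a_j;
\]
see Figure~\ref{fig:tape}. The files $x_j$ and $y_j$ form \emph{pair $j$}, and each of them has one request, released at time $0$. File $d$ has one request, released at time $m+D+4B$. There are no other requests. Let $M$ be the sum of $m-l(f)$ over the $2n$ paired files, and set
\[
K=M+C-2B.
\]
This instance can be written down in polynomial time. The cost of a plan is $M$, plus the lags at which the $2n$ paired files start to be read, plus the cost of the request for $d$. All these terms are nonnegative.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.9cm,y=0.8cm]
\draw[fill=black!15] (0,0) rectangle (0.7,0.8);
\node at (0.35,0.4) {$d$}; \node[below] at (0.35,0) {$1$};
\draw (0.7,0) rectangle (2.4,0.8); \node at (1.55,0.4) {$\cdots$};
\draw (2.4,0) rectangle (7,0.8);
\node at (4.7,0.4) {$z_j$}; \node[below] at (4.7,0) {$C$};
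\draw[fill=black!15] (7,0) rectangle (7.8,0.8);
\node at (7.4,0.4) {$x_j$}; \node[below] at (7.4,0) {$\vphantom{2}a_j$};
\draw (7.8,0) rectangle (9.4,0.8);
\node at (8.6,0.4) {$g_j$}; \node[below] at (8.6,0) {$2a_j$};
\draw[fill=black!15] (9.4,0) rectangle (12.6,0.8);
\node at (11,0.4) {$y_j$}; \node[below] at (11,0) {$4j\,a_j$};
\draw (12.6,0) rectangle (14.3,0.8); \node at (13.45,0.4) {$\cdots$};
\draw[->] (14.3,1.5) node[above] {head} -- (14.3,0.9);
\end{tikzpicture}
\caption{The tape in the proof of Theorem~\ref{thm:main}. Shaded files are requested once; sizes are shown underneath.}
\label{fig:tape}
\end{figure}

\medskip\noindent\emph{The order of the pairs.}
Suppose that a plan places $x_j$ or $y_j$ after some file lying to the left of $z_j$. The head must then cross $z_j$ rightwards before that reading of $x_j$ or $y_j$, so by~\eqref{eq:lag} the plan costs at least $M+2C>K$. Hence a plan of cost at most $K$ takes the pairs in the order $n,n-1,\dots,1$ and ends with $d$. There is exactly one plan $P_S$ of this form for each $S\subseteq\{1,\dots,n\}$, where $j\in S$ means that $x_j$ precedes $y_j$.

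\medskip\noindent\emph{The cost of $P_S$.}
Until it reaches $d$, the head never waits, and outside the pairs it moves only to the left. Starting from the beginning of the first reading of pair $j$, let $p_j$ be the lag gained until the second reading begins, and let $q_j$ be the lag gained until the second reading ends. By~\eqref{eq:lag}, these values are as follows.
\begin{center}
\begin{tabular}{llcc}
\toprule
 & movement of the head & $p_j$ & $q_j$\\
\midrule
$j\notin S$ & read $y_j$, move left to $l(x_j)$, read $x_j$ & $8j\,a_j$ & $(8j+2)\,a_j$\\
$j\in S$ & read $x_j$, move right across $g_j$, read $y_j$ & $6a_j$ & $(8j+6)\,a_j$\\
\bottomrule
\end{tabular}
\end{center}
The amount $p_j$ is paid by the second request of pair $j$, and $q_j$ is paid by each of the $2(j-1)$ requests of pairs $1,\dots,j-1$. The $2n$ lags therefore add up to
\[
\sum_{j=1}^n\bigl(p_j+2(j-1)\,q_j\bigr).
\]
This sum is $C$ for $S=\emptyset$, and putting $j$ into $S$ changes it by
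\[
(6-8j)\,a_j+2(j-1)\cdot 4a_j=-2a_j .
\]
So the sum is $C-2a(S)$. The head reaches $l(d)=0$ at time $m+\sum_j q_j=m+D+4a(S)$, so the request for $d$ costs $4\max\{0,\,a(S)-B\}$. Altogether, $P_S$ costs
\begin{equation}\label{eq:cost}
M+C-2a(S)+4\max\{0,\,a(S)-B\}\;=\;K+2\,|a(S)-B| .
\end{equation}
A plan of cost at most $K$ thus exists if and only if $a(S)=B$ for some $S$.
\end{proof}

For example, let $(a_1,a_2)=(1,2)$ and $B=2$. Then $D=46$, $C=112$, $m=254$, $M=317$, and $K=425$, and the request for $d$ is released at time $308$. The plan $P_{\{2\}}$ starts reading $x_2,y_2,y_1,x_1$ at times $22,28,182,193$, which add up to $425$, and it reaches position $0$ at time $308$. The plans $P_\emptyset$, $P_{\{1\}}$, and $P_{\{1,2\}}$ cost $429$, $427$, and $427$, in agreement with~\eqref{eq:cost}.

\section{Conclusion}\label{sec:conclusion}

The hardness of \LTSPR comes down to a local trade-off. Reversing the order of pair $j$ saves a total of $2a_j$ for the requests released at time $0$, and it postpones the arrival at the left end of the tape by $4a_j$. One late request turns this trade-off into Subset Sum. For instances with at most one request per file, a single nonzero release time is thus enough to pass from a polynomially solvable problem to an NP-complete one.

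Like the original reduction, ours needs file sizes written in binary. It does not decide whether \LTSPR is strongly NP-hard or admits a pseudo-polynomial algorithm.

\end{document}
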